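# The Price of Level-by-Level Training in Multi-Frequency Inverse Scattering

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work, we determine how much accuracy a multi-level network for inverse scattering gives up by passing only its current reconstruction from one frequency to the next. The benchmark is the Bayes estimator that sees all frequencies at once. Suppose that the prior is supported in a ball of small radius $t$, the noise is Gaussian of size $\sigma\le t$, and the excess risks of the intermediate levels add up to at most $\mathcal E$. For the inverse source problem, the worst-case gap to the benchmark is of order $t^2\min\{1,\sqrt{\mathcal E}/\sigma\}$. For the inverse medium problem near a generic background, it is of order $t^2\min\{1,\sqrt{\mathcal E}/\sigma+t^4/\sigma^2\}$. Both upper bounds follow from one inequality with absolute constants, which shows that the errors of successive levels do not compound. Below the threshold $\sigma\sim t^2$, multiple scattering can make level-by-level training fail completely. We construct arbitrarily weak smooth random media that are determined by the data at any two of the frequencies, although an optimally trained network returns the prior mean at every level, in every order of the frequencies.

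## 1 Introduction

Multi-frequency inverse scattering problems are often solved by frequency continuation, in which the reconstruction at one frequency is the starting point at the next [2, 3]. Neural networks have recently been built on this principle [1, 4]. In the framework of Liu, Cao, Lin and Zhong [1], the $n$-th subnetwork receives the previous reconstruction and a feature computed from the $n$-th frequency. It is trained against the imaging target and then frozen.

In this design, each frequency is read once. Whatever later levels learn about it must pass through a reconstruction that was optimized without regard to them. It is therefore natural to ask whether the final output is as accurate as an estimator that keeps all the data. The neural tangent kernel analysis in [1] concerns the fit on the training samples and does not address this question.

The closest earlier results fall into three groups.

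- **(i) Greedy training of unrolled methods.** This technique is surveyed in [5]. Optimality results are known for unrolled approximate message passing [6, 7]. There the measurement matrix is large and random, and every layer has access to all the measurements.
- **(ii) Information aggregation.** Kearns, Roth and Ryu [8] study chains of least-squares learners that pass on only their predictions. Their excess risk over the best linear predictor decays like the inverse square root of the number of passes through the features, and this rate is optimal [9, 10]. Kong and Schoenebeck [11] prove aggregation for conditionally independent signals when the whole history of announcements is public. Parity-type examples in which aggregation fails go back to [12].
- **(iii) Sufficiency of the posterior mean.** In an exponential family, the exact posterior mean of the natural parameter is a sufficient statistic; see, for example, [13]. This settles our question for linear measurements, Gaussian noise and perfect training, and we claim no novelty for that case. It gives no estimate when training is imperfect or the forward map is nonlinear.

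In this work, we answer the question in the worst case, up to constants, for both problems considered in [1]. Theorem 4.1 bounds the gap to the Bayes estimator after a single pass, for every bounded prior. The bound involves the sum of the training errors and the distance of the data model from a linear Gaussian one. Only one square root is lost, however many levels there are. Theorem 5.1 gives matching lower bounds for the Helmholtz equation. Theorem 5.2 shows that, for the inverse medium problem, the network may learn nothing from data that determine the medium.

The upper bound tracks the posterior by an exponential family in Kullback–Leibler divergence, an idea from assumed density filtering [14, 15]. The new step is to condition the natural parameter on the network output and to control all the resulting corrections by one energy estimate. For the lower bounds, we prescribe finitely many scattering data by a perturbation argument, as Bonnet-Ben Dhia, Chesnel and Nazarov [16] did to build invisible inclusions at one wavenumber. Here we must control a family of media at several wavenumbers, including forward scattering, while preserving exact linear relations among the media.

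Section 2 states the two inverse problems, and Section 3 describes the network and defines the gap. Section 4 proves the upper bound. Section 5 proves the sharp rates and the failure result. We conclude in Section 6.

## 2 Problem Setting

Let $\Omega=\{\mathbf r\in\mathbb R^2:|\mathbf r|<R\}$, and let $\|\cdot\|$ be the norm of $L^2(\Omega;\mathbb R)$. Fix a nonempty finite set of directions $\mathbb D\subset\mathbb S^1$ and $N\ge2$ distinct wavenumbers $\kappa_1,\dots,\kappa_N>0$. The wavenumbers are listed in the order in which they are used, which need not be increasing. For unique solvability, reciprocity and far-field expansions, we refer to [17].

**ISP.** In the inverse source problem, $\psi$ is the outgoing solution of $\Delta\psi+\kappa_n^2\psi=-f$ for a real source $f$ supported in $\Omega$. Green's identity converts the Cauchy data of $\psi$ on $\partial\Omega$ into the coefficients
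$$
J_n(f)_{\mathbf d}=\int_\Omega f\,e^{\mathrm i\kappa_n\mathbf d\cdot\mathbf r}\,d\mathbf r,\qquad \mathbf d\in\mathbb D .
$$
They lie in $\mathcal Y_n=\mathbb C^{\mathbb D}$.

**IMP.** In the inverse medium problem, $q>-1$ is a real contrast supported in $\Omega$. Let $\phi_{n,\mathbf p}[q]$ be the solution of $\Delta\phi+\kappa_n^2(1+q)\phi=0$ for which $\phi-e^{\mathrm i\kappa_n\mathbf p\cdot\mathbf r}$ is outgoing. The boundary integrals used in [1] are exactly
$$
J_n(q)_{\mathbf d,\mathbf p}=\int_\Omega q\,\phi_{n,\mathbf p}[q]\,e^{\mathrm i\kappa_n\mathbf d\cdot\mathbf r}\,d\mathbf r,\qquad \mathbf d,\mathbf p\in\mathbb D .
$$
By reciprocity, $J_n(q)$ lies in the space $\mathcal Y_n$ of complex symmetric matrices indexed by $\mathbb D$.

**A unified formulation.** We regard $\mathcal Y_n$ as a real vector space and write $a^\dagger$ for the unknown. It is drawn from a prior $\mu$ such that
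$$
\|a^\dagger-a_*\|\le t\quad\text{almost surely}, \tag{1}
$$
where $a_*$ is a fixed background. The data are
$$
D_n=\mathscr F_n(a^\dagger)+\sigma W_n,\qquad \mathscr F_n=\Pi_nJ_n,\qquad n=1,\dots,N. \tag{2}
$$
Here $\Pi_n:\mathcal Y_n\to\mathbb R^{r_n}$ is any real-linear map with $\mathscr F_n\not\equiv0$. The $W_n$ are standard Gaussian vectors, independent of each other and of $a^\dagger$.

The domain features of [1] are linear functions of the measured coefficients. If the noise on these coefficients is Gaussian with a fixed nondegenerate covariance, whitening turns the $n$-th feature into an equivalent vector of the form (2). We therefore identify the feature with $D_n$.

## 3 Multi-Level Learning Framework

### 3.1 The Network and Its Training Errors

Starting from a deterministic $a_0$, the network computes
$$
a_n=\mathcal N_n(a_{n-1},D_n),\qquad n=1,\dots,N .
$$
We allow the trained subnetworks $\mathcal N_n$ to be arbitrary measurable maps with $\mathbb E\|a_n\|^2<\infty$. Expectations refer to a fresh sample, with the subnetworks held fixed.

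Level $n$ is trained to minimize $\mathbb E\|a_n-a^\dagger\|^2$ with the earlier levels frozen. The optimal output and the excess risk of this local problem are
$$
\bar a_n=\mathbb E[a^\dagger\mid a_{n-1},D_n],\qquad \epsilon_n=\mathbb E\|a_n-\bar a_n\|^2 .
$$
Thus $\epsilon_n$ collects the approximation, sampling and optimization errors of level $n$. We call the level *exactly trained* if $\epsilon_n=0$. Throughout, $\mathcal E$ is a number with
$$
\epsilon_1+\dots+\epsilon_{N-1}\le\mathcal E. \tag{3}
$$

### 3.2 The Gap to the Bayes Estimator

Let $a^B=\mathbb E[a^\dagger\mid D_1,\dots,D_N]$. The quantity of interest is the gap
$$
G=\mathbb E\|a_N-a^\dagger\|^2-\mathbb E\|a^B-a^\dagger\|^2 .
$$
Since $\bar a_N=\mathbb E[a^B\mid a_{N-1},D_N]$, orthogonality gives
$$
G=\mathbb E\|a_N-a^B\|^2=\epsilon_N+\mathbb E\|\bar a_N-a^B\|^2. \tag{4}
$$
Unrestricted subnetworks trained end to end can attain $G=0$, because the early levels can store the data in their outputs. Hence $G$ measures the price of training level by level.

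## 4 Propagation of Errors Through the Levels

In this section, $a^\dagger$ may take values in any separable real Hilbert space $H$. In place of (2), we assume only that the vectors $D_n\in\mathbb R^{r_n}$ are conditionally independent given $a^\dagger$, with laws $P_n(\cdot\mid a^\dagger)$.

Choose any $\sigma>0$, vectors $b_n$, and bounded linear maps $A_n:H\to\mathbb R^{r_n}$. Write $\mathsf N$ for the normal law, and set
$$
\Delta_n=\mathbb E\,\mathrm{KL}\big(P_n(\cdot\mid a^\dagger)\,\big\|\,\mathsf N(b_n+A_na^\dagger,\sigma^2I)\big),\qquad
\Delta=\sum_{n=1}^N\Delta_n,\qquad
\Gamma=\frac1{\sigma^2}\sum_{n=1}^N\|A_n\|_{\mathrm{HS}}^2 .
$$
The number $\Delta$ accounts for both nonlinearity and non-Gaussian noise.

**Theorem 4.1.** *For every prior satisfying (1) and every network satisfying (3),*
$$
G\le\epsilon_N+t^2\min\big\{1,\;2\Delta+10\sqrt{\Gamma\mathcal E}\big\}. \tag{5}
$$

The number of levels enters only through the sums $\Delta$, $\Gamma$ and $\mathcal E$. For the ISP with data (2), we may take $\Delta=0$. Exact training then returns $a^B$ in every order of the frequencies, so any advantage of a low-to-high order must come from smaller errors $\epsilon_n$.

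**Standard inequalities.** Besides the chain rule for KL divergence, we use the Donsker–Varadhan inequality and Pinsker's inequality [18]. The first states that
$$
\mathbb E_P F\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^F. \tag{6}
$$
The second implies that, for probability measures $\pi,\pi'$ on a ball of radius $t$,
$$
\|\operatorname{mean}(\pi)-\operatorname{mean}(\pi')\|^2\le4t^2\,\mathrm{TV}(\pi,\pi')^2\le2t^2\,\mathrm{KL}(\pi\|\pi'). \tag{7}
$$

**An auxiliary filter.** We may assume $\Delta<\infty$. By (6), each $D_n$ is then square integrable. After shifting the unknown and the outputs, and shifting and rescaling the data, we may also assume $a_*=0$, $b_n=0$ and $\sigma=1$.

Let $Q_n=\sum_{m\le n}A_m^*A_m$, so that $\|Q_n\|\le\Gamma$. For $g\in H$, define the probability measure
$$
\mu_{n,g}(da)=\exp\Big(\langle g,a\rangle-\tfrac12\langle a,Q_na\rangle-\Phi_n(g)\Big)\mu(da).
$$
The normalizing function $\Phi_n$ is convex and $t$-Lipschitz. Let $\pi_n$ be the true posterior given $D_1,\dots,D_n$. For a random $g$ determined by these data, put
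$$
K_n(g)=\mathbb E\,\mathrm{KL}(\pi_n\|\mu_{n,g}).
$$
Note that $K_0(0)=0$. Starting from $\hat g_0=0$, define
$$
g_n=\hat g_{n-1}+A_n^*D_n,\qquad \hat g_n=\mathbb E[g_n\mid a_n],\qquad u_n=g_n-\hat g_n .
$$
These variables are used only in the analysis. We write $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$.

Both $g_n$ and $u_n$ are functions of $(a_{n-1},D_n)$, and $\mathbb E[u_n\mid a_n]=0$. Hence, for every bounded operator $T$ on $H$,
$$
\big|\mathbb E\langle u_n,Ta^\dagger\rangle\big|=\big|\mathbb E\langle u_n,T(\bar a_n-a_n)\rangle\big|\le\|T\|\sqrt{\epsilon_n}\,\|u_n\|_2. \tag{8}
$$

We prove Theorem 4.1 from two lemmas. The first describes a single level.

**Lemma 4.1.** *For $n=1,\dots,N$,*
$$
K_n(g_n)\le K_{n-1}(\hat g_{n-1})+\Delta_n,\qquad K_n(\hat g_n)\le K_n(g_n)+\sqrt{\epsilon_n}\,\|u_n\|_2 .
$$

*Proof.* Fix $D_1,\dots,D_{n-1}$ and consider the two joint laws
$$
\pi_{n-1}(da)\,P_n(dz\mid a)\qquad\text{and}\qquad\mu_{n-1,\hat g_{n-1}}(da)\,\mathsf N(A_na,I)(dz).
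$$
By the chain rule, their KL divergence has expectation $K_{n-1}(\hat g_{n-1})+\Delta_n$. Given $z=D_n$, the conditional laws of $a$ are $\pi_n$ and $\mu_{n,g_n}$, respectively. Applying the chain rule in the other order and dropping the divergence of the $z$-marginals gives the first inequality.

For the second, the definition of $\mu_{n,g}$ yields
$$
K_n(\hat g_n)-K_n(g_n)=\mathbb E\langle u_n,a^\dagger\rangle+\mathbb E\Phi_n(\hat g_n)-\mathbb E\Phi_n(g_n).
$$
The conditional Jensen inequality gives $\mathbb E\Phi_n(\hat g_n)\le\mathbb E\Phi_n(g_n)$. The remaining term is bounded by (8) with $T=I$. ∎

The second lemma controls all the corrections together.

**Lemma 4.2.** *If $\Delta\le1/2$ and $\Gamma\mathcal E\le1$, then $\sum_{n<N}\|u_n\|_2^2\le25\,\Gamma$.*

*Proof.* Let $X_n=D_n-A_na^\dagger$, $\xi_n=A_n^*X_n$ and $\gamma_n=\|A_n\|_{\mathrm{HS}}^2$. We apply (6) to the conditional law of $X_n$ given $a^\dagger$, with $Q=\mathsf N(0,I)$.

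Linear functions $F$ give $\mathbb E\,|\mathbb E[X_n\mid a^\dagger]|^2\le2\Delta_n$. Next, if $\gamma_n>0$, take $F(x)=\|A_n^*x\|^2/(4\gamma_n)$. The eigenvalues $\lambda_i$ of $A_nA_n^*$ sum to $\gamma_n$, so
$$
\mathbb E_Qe^F=\prod_i\Big(1-\frac{\lambda_i}{2\gamma_n}\Big)^{-1/2}\le\sqrt2 .
$$
Thus $\|\xi_n\|_2^2\le\gamma_n(4\Delta_n+2)$, which also holds if $\gamma_n=0$. Summing over $n$, we obtain
$$
\sum_n\|\xi_n\|_2^2\le4\Gamma,\qquad
\sum_n\big\|\mathbb E[\xi_n\mid a^\dagger]\big\|_2\le\sum_n\sqrt{2\gamma_n\Delta_n}\le\sqrt\Gamma. \tag{9}
$$

Set $\rho_n=\hat g_n-Q_na^\dagger$. Then $\rho_0=0$ and $\rho_n+u_n=\rho_{n-1}+\xi_n$. Taking squared norms and summing gives
$$
\|\rho_k\|_2^2+\sum_{n\le k}\|u_n\|_2^2=\sum_{n\le k}\Big(\|\xi_n\|_2^2+2\mathbb E\langle\rho_{n-1},\xi_n\rangle-2\mathbb E\langle\rho_n,u_n\rangle\Big). \tag{10}
$$
Let $Z^2$ be the maximum of the left-hand side over $k<N$. By conditional independence,
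$$
\mathbb E\langle\rho_{n-1},\xi_n\rangle=\mathbb E\big\langle\rho_{n-1},\mathbb E[\xi_n\mid a^\dagger]\big\rangle\le Z\,\big\|\mathbb E[\xi_n\mid a^\dagger]\big\|_2 .
$$
Since $\mathbb E\langle\hat g_n,u_n\rangle=0$, inequality (8) with $T=Q_n$ gives $|\mathbb E\langle\rho_n,u_n\rangle|\le\Gamma\sqrt{\epsilon_n}\|u_n\|_2$. Now (9), (10) and the Cauchy–Schwarz inequality yield
$$
Z^2\le4\Gamma+2\sqrt\Gamma Z+2\Gamma\sqrt{\mathcal E}\,Z\le4\Gamma+4\sqrt\Gamma Z .
$$
Therefore $Z\le(2+2\sqrt2)\sqrt\Gamma\le5\sqrt\Gamma$. ∎

**Proof of Theorem 4.1.** Among functions of $(a_{N-1},D_N)$, the closest to $a^B$ in mean square is $\bar a_N$. Comparing it with $0$ and with the mean of $\mu_{N,g_N}$, and using (7), we get
$$
\mathbb E\|\bar a_N-a^B\|^2\le t^2\min\{1,\,2K_N(g_N)\}.
$$
By (4), this proves (5) if $\Delta>1/2$ or $\Gamma\mathcal E>1$. Otherwise, Lemmas 4.1 and 4.2 give
$$
K_N(g_N)\le\Delta+\sum_{n<N}\sqrt{\epsilon_n}\,\|u_n\|_2\le\Delta+5\sqrt{\Gamma\mathcal E},
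$$
and (5) follows. ∎

## 5 Sharp Rates and the Effect of Multiple Scattering

We return to the data model (2). For the IMP, the background is a real function $a_*=q_*\in C_c^\infty(\Omega)$ with $q_*>-1$. Its total fields $\phi_{n,\mathbf p}=\phi_{n,\mathbf p}[q_*]$ satisfy
$$
\phi_{n,\mathbf p}(\rho\hat{\mathbf r})=e^{\mathrm i\kappa_n\rho\,\mathbf p\cdot\hat{\mathbf r}}+\rho^{-1/2}e^{\mathrm i\kappa_n\rho}\phi^\infty_{n,\mathbf p}(\hat{\mathbf r})+O(\rho^{-3/2}),\qquad\rho\to\infty. \tag{11}
$$

**Assumption 5.1.** For each $n$, the far-field patterns $\{\phi^\infty_{n,\mathbf p}\}_{\mathbf p\in\mathbb D}$ are linearly independent over $\mathbb C$.

The assumption holds whenever the matrices $(\phi^\infty_{n,\mathbf p}(\mathbf p'))_{\mathbf p,\mathbf p'\in\mathbb D}$ are invertible. If $q_*=\tau\chi$ with $\chi\ge0$, $\chi\not\equiv0$ and $\tau\ne0$, each is a nonzero multiple of
$$
\Big(\int_\Omega\chi\,e^{\mathrm i\kappa_n(\mathbf p-\mathbf p')\cdot\mathbf r}\,d\mathbf r\Big)_{\mathbf p,\mathbf p'}+O(\tau).
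$$
The leading term is a positive definite Gram matrix, so the assumption holds for all small $\tau\neq0$. The determinants are analytic in $q_*$, so it also holds on an open dense set of backgrounds.

Let $G_{\max}(t,\sigma,\mathcal E)$ be the supremum of $G$ over all priors satisfying (1) and all networks satisfying (3) with $\epsilon_N=0$. By (4), an error at the last level is simply added to $G$.

From now on, the positive constants $c,C,t_0$ and those implied by $\asymp$ may depend on $\Omega$, $\mathbb D$, the $\kappa_n$, the $\Pi_n$ and $a_*$. They do not depend on $t$, $\sigma$ or $\mathcal E$.

**Theorem 5.1.** *Let $0<\sigma\le t\le t_0$ and $\mathcal E\ge0$. For the ISP,*
$$
G_{\max}(t,\sigma,\mathcal E)\asymp t^2\min\Big\{1,\frac{\sqrt{\mathcal E}}{\sigma}\Big\}.
$$
*For the IMP under Assumption 5.1,*
$$
G_{\max}(t,\sigma,\mathcal E)\asymp t^2\min\Big\{1,\frac{\sqrt{\mathcal E}}{\sigma}+\frac{t^4}{\sigma^2}\Big\}.
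$$

For exact training in the IMP, the gap is thus uniformly negligible compared with $t^2$ precisely when the noise dominates the double-scattering term, that is, when $\sigma\gg t^2$. The next theorem shows what can happen when $\sigma\ll t^2$.

**Theorem 5.2.** *Consider the IMP under Assumption 5.1. For every $0<t\le t_0$, there is a prior satisfying (1), uniform on finitely many smooth media, with the following properties for every $\sigma>0$.*

*(i) For every $n$, $\mathbb E[q^\dagger\mid D_n]=\mathbb Eq^\dagger$. Consequently, an exactly trained network that visits the frequencies in any order, with any number of repetitions, returns $\mathbb Eq^\dagger$ at every level. Its mean squared error is at least $ct^2$.*

*(ii) For all $n\ne m$,*
$$
\mathbb E\big\|\mathbb E[q^\dagger\mid D_n,D_m]-q^\dagger\big\|^2\le Ct^2\exp(-ct^4/\sigma^2).
$$

The proofs use two auxiliary lemmas. The first concerns the first two derivatives of the forward map.

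**Expansion at the background.** Let $\mathcal Y=\prod_n\mathcal Y_n$ and $J=(J_1,\dots,J_N)$. Let $R_n$ be the outgoing inverse of $-\Delta-\kappa_n^2(1+q_*)$, which is bounded from $L^2(\Omega)$ to $L^\infty(\Omega)$. The resolvent identity gives
$$
\phi_{n,\mathbf p}[q_*+h]=\phi_{n,\mathbf p}+\kappa_n^2R_n\big(h\,\phi_{n,\mathbf p}[q_*+h]\big),
$$
$$
J_n(q_*+h)_{\mathbf d,\mathbf p}-J_n(q_*)_{\mathbf d,\mathbf p}=\int_\Omega h\,\phi_{n,\mathbf d}\,\phi_{n,\mathbf p}[q_*+h]\,d\mathbf r .
$$
By the Neumann series, $J$ is analytic near $q_*$ in $L^2(\Omega)$, and
$$
J(q_*+h)=J(q_*)+Lh+B(h,h)+O(\|h\|^3). \tag{12}
$$
Here $L=(L_1,\dots,L_N)$ is linear, $B$ is symmetric bilinear, and
$$
(Lh)_{n,\mathbf d,\mathbf p}=\int_\Omega h\,\phi_{n,\mathbf d}\phi_{n,\mathbf p}\,d\mathbf r,\qquad
B(h,h)_{n,\mathbf d,\mathbf p}=\kappa_n^2\int_\Omega h\,\phi_{n,\mathbf d}\,R_n(h\phi_{n,\mathbf p})\,d\mathbf r .
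$$

**Lemma 5.1.** *Under Assumption 5.1, the map $L:C_c^\infty(\Omega;\mathbb R)\to\mathcal Y$ is onto. Moreover, the vectors $B(h,h)$, with $h$ in its kernel, span $\mathcal Y$ over $\mathbb R$.*

The proof is given in the Appendix.

**Media indexed by a finite plane.** Fix a linear right inverse $L^+:\mathcal Y\to C_c^\infty(\Omega;\mathbb R)$ of $L$. Choose nonzero $h^{(1)},\dots,h^{(M)}\in C_c^\infty(\Omega;\mathbb R)\cap\ker L$ such that the vectors $B(h^{(l)},h^{(l)})$ span $\mathcal Y$. Let $V$ be the span of these functions, and put $h^{(0)}=0$.

Take a prime $P>2N(M+1)$. Choose a map $k\mapsto h_k$ from $\mathbb F_P$ to $\{h^{(0)},\dots,h^{(M)}\}$ that satisfies $h_{-k}=h_k$ and takes each value at least $N$ times. For $\omega=(j,k)\in\mathbb F_P^2$, set
$$
\ell_n(\omega)=j+nk,\qquad n=1,\dots,N .
$$
By a *line* we mean a level set of one of the $\ell_n$. Each line contains exactly one point for each $k$. For $n\ne m$, the map $(\ell_n,\ell_m)$ is a bijection of $\mathbb F_P^2$.

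The second lemma says that data of second order can be prescribed freely while all the line averages of the media remain equal.

**Lemma 5.2.** *For every $\eta>0$, there is $\delta>0$ with the following property. Let $0<s\le\delta$, and let $x_\omega,y_\omega\in\mathcal Y$ satisfy $|x_\omega|\le\delta s$ and $|y_\omega|\le\delta s^2$ for all $\omega\in\mathbb F_P^2$. Then there are real $q_\omega\in C_c^\infty(\Omega)$ with $q_\omega>-1$ such that*

*(a) $J(q_\omega)=J(q_*)+x_\omega+y_\omega$;*

*(b) $q_\omega-L^+x_\omega$ has the same average over every line;*

*(c) $\|q_\omega-q_*-sh_k\|\le\eta s$ for $\omega=(j,k)$.*

*Proof.* Let $\mathcal Z$ be the space of arrays $(v_\omega,z_\omega)\in V\times\mathcal Y$ whose sum over every line is zero. Write $x=sx'$ and $y=s^2y'$. For $(v,z)\in\mathcal Z$, set
$$
q_\omega=q_*+s\big(h_k+v_\omega+L^+x'_\omega\big)+s^2L^+\big(z_\omega-B(h_k,h_k)\big). \tag{13}
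$$
Property (b) then holds automatically. Property (a) reads $\Psi(v,z;s,x')=y'$, where
$$
\Psi_\omega=s^{-2}\big[J(q_\omega)-J(q_*)-sx'_\omega\big].
$$
Since $L$ vanishes on $V$, expansion (12) shows that $\Psi$ extends analytically to $s=0$. At $s=0$ and $x'=0$, it equals
$$
z_\omega+2B(h_k,v_\omega)+B(v_\omega,v_\omega).
$$
Thus $\Psi$ vanishes at the origin, where its derivative in $(v,z)$ is
$$
\mathcal Z\to\mathcal Y^{\mathbb F_P^2},\qquad(v,z)\mapsto\big(z_\omega+2B(h_k,v_\omega)\big)_\omega. \tag{14}
$$
Suppose that (14) is onto. The implicit function theorem then gives, for small $(s,x',y')$, a solution $(v,z)$ that tends to zero with these parameters. For small $\delta$, formula (13) yields (c) and $q_\omega>-1$, because all perturbations lie in a fixed finite-dimensional space.

It remains to prove that (14) is onto. For $h\in V$, let $U_h$ be the complex vector space of maps
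$$
V\times\mathcal Y\ni(v,z)\mapsto\lambda\big(z+2B(h,v)\big),\qquad\lambda:\mathcal Y\to\mathbb C\ \text{real-linear}.
$$
We claim that
$$
U_{h^{(0)}}\cap\dots\cap U_{h^{(M)}}=\{0\}. \tag{15}
$$
Restriction to $v=0$ shows that an element of the intersection has the same $\lambda$ in each space. Since $h^{(0)}=0$, the element vanishes on $V\times\{0\}$. Evaluating it at $(h^{(l)},0)$ gives $\lambda(B(h^{(l)},h^{(l)}))=0$ for all $l$. Hence $\lambda=0$, proving (15).

Now let the real functionals $(\lambda_\omega)$ annihilate the range of (14), and let $\Lambda_\omega\in U_{h_k}$ be the map defined by $\lambda_\omega$. The array $(\Lambda_\omega)$ annihilates $\mathcal Z$, which is the kernel of the line-sum map. It therefore lies in the range of the transpose of that map:
$$
\Lambda_{(j,k)}=\sum_{n=1}^N\Lambda^n(j+nk)\qquad\text{for some }\Lambda^n:\mathbb F_P\to(V\times\mathcal Y)^* .
$$
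The discrete Fourier transform in $j$ gives, for $\nu\in\mathbb F_P$,
$$
\sum_j\Lambda_{(j,k)}e^{-2\pi\mathrm i\nu j/P}=\sum_{n=1}^Ne^{2\pi\mathrm i\nu nk/P}\,\widehat{\Lambda^n}(\nu)\in U_{h_k}. \tag{16}
$$
For $\nu=0$, this expression does not depend on $k$, so it vanishes by (15).

For $\nu\ne0$, fix $l$ and choose $N$ values of $k$ with $h_k=h^{(l)}$. The numbers $e^{2\pi\mathrm i\nu k/P}$ are distinct and nonzero, so the resulting Vandermonde system in (16) is invertible. Hence $\widehat{\Lambda^n}(\nu)\in U_{h^{(l)}}$ for every $n$. Since $l$ is arbitrary, (15) gives $\widehat{\Lambda^n}(\nu)=0$.

Thus (16) vanishes for all $\nu$ and $k$. All $\Lambda_\omega$ and $\lambda_\omega$ are therefore zero, and (14) is onto. ∎

In both proofs below, $\omega$ is uniform on $\mathbb F_P^2$, and
$$
s=\frac{t}{1+\max_k\|h_k\|},\qquad\eta\le1 .
$$
Property (c) then implies (1). For the IMP, we choose $\upsilon_n\in\mathcal Y_n\subset\mathcal Y$ such that $\mathbf e_n=\Pi_n\upsilon_n$ is a unit vector.

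**Proof of Theorem 5.1.** *Upper bounds.* For the ISP, apply Theorem 4.1 with $A_n=\mathscr F_n$ and $b_n=0$. Then $\Delta=0$ and $\Gamma\le C/\sigma^2$. For the IMP, take $A_n=\Pi_nL_n$ and $b_n=\mathscr F_n(q_*)-A_nq_*$. Again $\Gamma\le C/\sigma^2$, and (12) gives
$$
\Delta=\frac1{2\sigma^2}\sum_n\mathbb E\,|\mathscr F_n(q^\dagger)-b_n-A_nq^\dagger|^2\le\frac{Ct^4}{\sigma^2}.
$$
This part does not use Assumption 5.1.

*A family of priors.* For the IMP, we keep $P$ and $h_k$ as above and put $w_n=L^+\upsilon_n$.

For the ISP, take $P=3$ and $h_0=0$, and let $h_1=h_{-1}$ be a nonzero element of $\bigcap_n\ker\mathscr F_n$. The range of $\mathscr F_n^*$ is finite-dimensional and consists of solutions of the Helmholtz equation with wavenumber $\kappa_n$. These ranges are therefore linearly independent for distinct $n$. Hence there are sources $w_n$ and unit vectors $\mathbf e_n$ with $\mathscr F_n(w_n)=\mathbf e_n$ and $\mathscr F_m(w_n)=0$ for $m\ne n$.

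In both cases, $k\mapsto h_k$ is even and nonconstant. So there is $\nu\ne0$ in $\mathbb F_P$ with
$$
\tilde h=\frac1P\sum_kh_k\cos\frac{2\pi\nu k}{P}\ne0 .
$$
Let $\eta=\min\{1,\|\tilde h\|/4\}$ and $c_n=\cos(2\pi\nu\ell_n(\omega)/P)$ for $n=1,2$. The variables $\ell_1,\ell_2$ are independent, and $c_1,c_2$ have mean zero. For a small constant $\delta'>0$, consider parameters
$$
0\le\theta_1\le\delta'\sigma,\qquad\theta_2=\delta'\sigma,\qquad0\le\beta\le\delta't^2,\qquad\alpha=\theta_1+\beta .
$$
For the ISP, take $\beta=0$ and
$$
a^\dagger=a_*+sh_k+\theta_1c_1w_1+\theta_2c_2w_2 .
$$
For the IMP, take $a^\dagger=q_\omega$ from Lemma 5.2, with
$$
x_\omega=\theta_1c_1\upsilon_1+\theta_2c_2\upsilon_2,\qquad y_\omega=\beta c_1\upsilon_1 .
$$
Because $\sigma\le t$, the lemma applies when $\delta'$ and $t_0$ are small.

In both cases, we then have
$$
\mathscr F_1(a^\dagger)=\mathscr F_1(a_*)+\alpha c_1\mathbf e_1,\qquad
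\mathscr F_2(a^\dagger)=\mathscr F_2(a_*)+\theta_2c_2\mathbf e_2, \tag{17}
$$
and $\mathscr F_n(a^\dagger)=\mathscr F_n(a_*)$ for $n\ge3$. Moreover,
$$
\mathbb E[a^\dagger\mid\ell_1]=\mathbb Ea^\dagger+\theta_1c_1w_1,\qquad\|a^\dagger-a_*-sh_k\|\le\eta s. \tag{18}
$$

*The network.* Let the first level return the constant $\mathbb Ea^\dagger$, and let all later levels be exactly trained. By (17) and (18),
$$
\bar a_1-a_1=\theta_1\,\mathbb E[c_1\mid D_1]\,w_1 .
$$
The mutual information of $c_1$ and $D_1$ is at most $\alpha^2/(2\sigma^2)$. Applying (7) to the posterior and prior laws of $c_1\in[-1,1]$, we obtain
$$
\epsilon_1\le\|w_1\|^2\,\theta_1^2\alpha^2/\sigma^2. \tag{19}
$$

*Its gap.* Let $Z_n=(D_n-\mathscr F_n(a_*))\cdot\mathbf e_n$ for $n=1,2$. The output $a_N$ is a function of $D_2,\dots,D_N$, which are jointly independent of $D_1$. Since $\mathbb EZ_1=0$, it follows that
$$
\mathbb E\big[(a^B-a_N)Z_1Z_2\big]=\mathbb E[a^\dagger Z_1Z_2]=\alpha\theta_2\,\mathbb E[a^\dagger c_1c_2].
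$$
We have
$$
2c_1c_2=\cos\frac{2\pi\nu k}{P}+\cos\frac{2\pi\nu(2j+3k)}{P},
$$
and the last term averages to zero over $j$. By (18),
$$
\big\|\mathbb E[a^\dagger c_1c_2]\big\|\ge\tfrac12s\|\tilde h\|-\eta s\ge\tfrac14s\|\tilde h\| .
$$
Also $\mathbb E(Z_1Z_2)^2\le(\alpha^2+\sigma^2)(\theta_2^2+\sigma^2)$. Hence (4) and the Cauchy–Schwarz inequality give
$$
G\ge\frac{s^2\|\tilde h\|^2}{16}\cdot\frac{\alpha^2}{\alpha^2+\sigma^2}\cdot\frac{\theta_2^2}{\theta_2^2+\sigma^2}\ge c\,t^2\min\Big\{1,\frac{\alpha^2}{\sigma^2}\Big\}. \tag{20}
$$

*Choice of parameters.* First take $\beta=0$ and $\theta_1^2=\min\{(\delta'\sigma)^2,\ \sigma\sqrt{\mathcal E}/\|w_1\|\}$. Then (19) gives $\epsilon_1\le\mathcal E$, and (20) gives $G\ge ct^2\min\{1,\sqrt{\mathcal E}/\sigma\}$ for both problems.

For the IMP, we may also take $\theta_1=0$ and $\beta=\delta't^2$. Then every level is exactly trained, and $G\ge ct^2\min\{1,t^4/\sigma^2\}$. The larger of these two lower bounds proves the claim. ∎

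**Proof of Theorem 5.2.** Represent $\ell_n(\omega)$ by an integer in $\{0,\dots,P-1\}$. Apply Lemma 5.2 with $\eta=\min\{1,\|h^{(1)}\|/4\}$ and
$$
x_\omega=0,\qquad y_\omega=\delta't^2\sum_{n=1}^N\ell_n(\omega)\,\upsilon_n,
$$
where $\delta'>0$ is a small constant. Let $q^\dagger=q_\omega$. By (a), the media $q_\omega$ are distinct, and
$$
D_n=\mathscr F_n(q_*)+\delta't^2\ell_n(\omega)\,\mathbf e_n+\sigma W_n. \tag{21}
$$

By (b), $\mathbb E[q^\dagger\mid\ell_n]=\mathbb Eq^\dagger$. The vector $D_n$ depends on $\omega$ only through $\ell_n$, so $\mathbb E[q^\dagger\mid D_n]=\mathbb Eq^\dagger$. An exactly trained level whose incoming reconstruction is constant therefore returns $\mathbb Eq^\dagger$, whichever frequency it uses. By induction, so does every level.

By (c), a medium with $h_k=0$ and a medium with $h_k=h^{(1)}$ are at distance at least $s\|h^{(1)}\|/2$. Each has probability $P^{-2}$, so $\mathbb E\|q^\dagger-\mathbb Eq^\dagger\|^2\ge ct^2$. This proves (i).

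Rounding in (21) recovers $\ell_n$ from $D_n$ with error probability at most $2\exp(-(\delta't^2)^2/(8\sigma^2))$. For $n\ne m$, the pair $(\ell_n,\ell_m)$ determines $\omega$. Any two of the media are within distance $2t$, so this estimator satisfies the bound in (ii). The conditional mean is at least as accurate. ∎

**Removing the obstruction.** Suppose that each level is trained against the augmented target $(q^\dagger,\mathscr F_1(q^\dagger),\dots,\mathscr F_N(q^\dagger))$ and passes on its whole output. The noiseless data are linear in this target. Whenever the target is bounded, Theorem 4.1 applies to it with $\Delta=0$. Exact level-by-level training then returns the Bayes estimator of $q^\dagger$, with no smallness condition on the contrast.

## 6 Conclusion

In this work, we determined the worst-case price of level-by-level training for two multi-frequency inverse scattering problems. For sources, the gap is governed by the square root of the summed training errors. For media, multiple scattering adds a term that persists under exact training. When the noise is well below the double-scattering level, the network can lose essentially everything that the data reveal about the medium, and no reordering or repetition of the frequencies prevents this.

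The lower bounds use specially constructed priors, so they do not predict the size of the gap for the distributions tested in [1]. Their constants depend on the measurement configuration, and Assumption 5.1 allows arbitrarily weak backgrounds but excludes $q_*=0$. For non-Gaussian noise, we proved only the upper bound. Estimating the errors $\epsilon_n$ for a particular architecture is a separate problem, and any such estimate can be inserted into (5).

## Appendix. Proof of Lemma 5.1

Every real-linear functional on $\mathcal Y$ has the form
$$
\lambda_c(y)=\operatorname{Re}\sum_{n,\mathbf d,\mathbf p}c_{n,\mathbf d,\mathbf p}\,y_{n,\mathbf d,\mathbf p},
$$
with complex coefficients symmetric in $\mathbf d,\mathbf p$. Put
$$
v_c=\operatorname{Re}\sum_{n,\mathbf d,\mathbf p}c_{n,\mathbf d,\mathbf p}\,\phi_{n,\mathbf d}\,\phi_{n,\mathbf p}.
$$

**Surjectivity of $L$.** Since $\lambda_c(Lh)=\int_\Omega hv_c\,d\mathbf r$, it suffices to prove that
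$$
v_c=0\ \text{in }\Omega\quad\Longrightarrow\quad c=0. \tag{22}
$$
The function $v_c$ is real analytic outside a disk of radius less than $R$ that contains the support of $q_*$. If it vanishes in $\Omega$, it therefore vanishes in all of $\mathbb R^2$. By (11) and the symmetry of $c$, for each fixed $\hat{\mathbf r}$,
$$
0=v_c(\rho\hat{\mathbf r})=T_0(\rho)+2\rho^{-1/2}T_1(\rho)+O(\rho^{-1}),
$$
where
$$
T_0(\rho)=\operatorname{Re}\sum_{n,\mathbf d,\mathbf p}c_{n,\mathbf d,\mathbf p}\,e^{\mathrm i\kappa_n\rho(\mathbf d+\mathbf p)\cdot\hat{\mathbf r}},\qquad
T_1(\rho)=\operatorname{Re}\sum_{n,\mathbf d}e^{\mathrm i\kappa_n(1+\mathbf d\cdot\hat{\mathbf r})\rho}\sum_{\mathbf p}c_{n,\mathbf d,\mathbf p}\,\phi^\infty_{n,\mathbf p}(\hat{\mathbf r}).
$$
A finite trigonometric sum that tends to zero at infinity vanishes identically. Hence $T_0\equiv0$, and then $T_1\equiv0$.

The affine functions $\hat{\mathbf r}\mapsto\kappa_n(1+\mathbf d\cdot\hat{\mathbf r})$ are distinct for distinct pairs $(n,\mathbf d)$. For all but finitely many $\hat{\mathbf r}\in\mathbb S^1$, their values are therefore positive and pairwise distinct. For these directions, $T_1\equiv0$ gives
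$$
\sum_{\mathbf p}c_{n,\mathbf d,\mathbf p}\,\phi^\infty_{n,\mathbf p}(\hat{\mathbf r})=0\qquad\text{for all }n,\mathbf d .
$$
By continuity, this holds on all of $\mathbb S^1$. Assumption 5.1 now yields $c=0$, which proves (22).

**The span of the second derivative.** Suppose that $\lambda_c(B(h,h))=0$ for all $h\in C_c^\infty(\Omega;\mathbb R)$ with $Lh=0$. We must show that $c=0$.

Write $\mathcal H_n=-\Delta-\kappa_n^2(1+q_*)$, and let $r_1$ denote the first coordinate of $\mathbf r$. For $w\in C_c^\infty(\Omega;\mathbb C)$ and real $\tau\ne0$, applying $R_n$ to $\mathcal H_n(we^{\mathrm i\tau r_1})$ gives
$$
R_n(we^{\mathrm i\tau r_1})=\tau^{-2}we^{\mathrm i\tau r_1}+\tau^{-1}R_n\Big(\big(2\mathrm i\partial_1w-\tau^{-1}\mathcal H_nw\big)e^{\mathrm i\tau r_1}\Big).
$$
Using this identity three times, together with the boundedness of $R_n$, we obtain
$$
R_n(we^{\mathrm i\tau r_1})=\tau^{-2}we^{\mathrm i\tau r_1}+O(|\tau|^{-3})\quad\text{in }L^2(\Omega),\qquad|\tau|\to\infty. \tag{23}
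$$

Fix $\chi\in C_c^\infty(\Omega;\mathbb R)$ and let $h_\tau=\chi\cos(\tau r_1)$. The background fields are smooth, so $Lh_\tau=O(\tau^{-3})$ as $\tau\to\infty$. The function $h_\tau-L^+Lh_\tau$ lies in $\ker L$ and differs from $h_\tau$ by $O(\tau^{-3})$ in $L^2(\Omega)$. Hence
$$
\lambda_c\big(B(h_\tau,h_\tau)\big)=O(\tau^{-3}).
$$
On the other hand, (23) with $w=\chi\phi_{n,\mathbf p}$ and the Riemann–Lebesgue lemma give
$$
\lim_{\tau\to\infty}\tau^2\lambda_c\big(B(h_\tau,h_\tau)\big)=\frac12\int_\Omega\chi^2v_{c'}\,d\mathbf r,\qquad c'_{n,\mathbf d,\mathbf p}=\kappa_n^2c_{n,\mathbf d,\mathbf p}.
$$
The integral thus vanishes for every $\chi$, and so $v_{c'}=0$ in $\Omega$. By (22), $c'=0$, and hence $c=0$. ∎
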